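# D-Optimal Negative Selection for the Exact Plackett–Luce Hessian: Constant Efficiency within a Prompt, Hardness across Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-negative preference optimization trains on $n$ negatives taken from a larger pool. For a log-linear policy in dimension $d$, the Hessian of the loss at a fixed parameter is a softmax covariance, which is renormalized whenever the subset changes. MASS-DPO derives this Hessian but selects negatives using a surrogate with frozen weights. This paper treats the exact D-optimal problem, with any positive definite regularizer. A deterministic polynomial-time algorithm attains at least $e^{-\min(n,d)-3}$ times the optimal determinant, for arbitrary features and logits. Its D-efficiency is therefore at least $e^{-1-3/d}$. As $d$ grows, this matches the $1/e$ guarantee for classical D-optimal design, which is a limiting special case. Essentially the same rate holds for any fixed number of prompts selected jointly. Unless P = NP, two limits apply. Efficiency cannot approach one even when $n\gg d$. With an unbounded number of prompts, two negatives per prompt already rule out every constant efficiency.

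## 1 Introduction

Direct Preference Optimization (DPO) [1] compares a preferred response with a rejected one. Its Plackett–Luce (PL) extension [2] uses several rejected responses, which raises the question of which ones to keep. Surana et al. [3] propose MASS-DPO, which chooses the negatives of each prompt by D-optimal design. Their aim is a loss whose curvature has large determinant.

That curvature is not a sum of contributions from individual negatives. Each selected negative enlarges the softmax denominator and moves the mean feature. One hard negative can therefore erase the information supplied by all the others, and the objective is not monotone. MASS-DPO freezes the denominator and the mean at their full-pool values to obtain a classical design problem. Even an exact solution of that surrogate can have arbitrarily small efficiency for the true curvature (Proposition 4.1).

This paper shows that the exact problem can be approximated at the classical rate. The analysis uses a determinantal law on subsets under which the softmax denominator has the right mean. The denominator need not concentrate, and it can enter the determinant with a power as high as $d+1$. Nevertheless, its fluctuations cost only a constant factor in total. The cost is a covariance between the denominator and the effective dimension of the subset, and an exchange argument bounds this covariance by about one.

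All results concern the design objective of a log-linear policy at a fixed parameter. The contributions are:

- **Within a prompt.** A deterministic polynomial-time algorithm has determinant ratio $e^{-\min(n,d)-3}$, with no boundedness or diversity assumption. It extends to any fixed number of prompts (Theorems 5.1 and 5.2).
- **Large budgets stay hard.** Classical design admits efficiency $1-O(d/n)$. For the exact PL Hessian, some fixed efficiency below one is NP-hard even when $n$ is any fixed power of $d$ (Theorem 5.3).
- **Across prompts.** If the softmax weights in each prompt vary by at most a factor $K$, efficiency $1/(K\operatorname{poly}(n,d))$ is attainable. The exponent of $K$ is optimal unless P = NP (Theorem 5.4).

## 2 Related Work

**Design for choice models.** MASS-DPO [3] is the source of the within-prompt problem. The dependence of information on the utilities within a choice set is familiar in discrete choice experiments, where designs are usually found by heuristic search [4]. Lee and Oh [5] study multinomial logit designs that are distributions over choice sets. The problem here asks for one integral set. I know of no earlier polynomial-time algorithm with constant D-efficiency for it at arbitrary logits.

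**Determinant maximization.** For sums of fixed rank-one matrices, Nikolov [6] obtains the rate $e^{-n}$ for $n\times n$ principal minors. Singh and Xie [7] obtain D-efficiency $1/e$ for all $n\ge d$. To my knowledge, these are the best general exponential rates.

Lau and Zhou [8] obtain efficiency $(n-d-1)/n$ by local search. They also handle knapsack constraints when each budget is at least $2d/\varepsilon$ times the largest cost. Guessing the softmax denominator produces such a constraint. Their condition then requires $n\gg d$ and a softmax probability of order $\varepsilon/d$ or less for every candidate. Neither restriction is needed here.

Selection across prompts with $n=1$ is determinant maximization under a partition matroid, for which see [9, 10, 11]. Theorem 5.4 shows that $n=2$ behaves differently.

**Borrowed techniques.** The saddle-point relaxation below is a form of those of Nikolov and Singh [12] and Madan et al. [13]. Its analysis uses the capacity inequality of Anari and Oveis Gharan [14]. Weighted fixed-size sampling, derandomized through polynomial coefficients, follows [7]. Encoding packing problems as volumes is an idea from [15, 16]. The main new step is the treatment of the subset-dependent denominator in Lemma 4.3.

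## 3 Preliminaries

### 3.1 Multi-negative Preference Optimization

Fix a prompt with $N$ candidate negatives. As in [3], let $\phi_i\in\mathbb R^d$ be the feature difference between candidate $i$ and the preferred response, and let $b_i$ be its reference-policy offset. For a log-linear policy, the loss on a subset $S$ is
$$
L(\theta;S)=\log\Big(1+\sum_{i\in S}e^{\beta(\phi_i^\top\theta+b_i)}\Big).
$$
At a fixed parameter $\theta_0$, put $w_i=e^{\beta(\phi_i^\top\theta_0+b_i)}$, and then absorb $\beta$ into the features. Give the preferred response index $0$, with $w_0=1$ and $\phi_0=0$. Set
$$
Z(S)=1+\sum_{i\in S}w_i,\qquad p_i=\frac{w_i}{Z(S)},\qquad \mu=\sum_{i\in S}p_i\phi_i .
$$
The Hessian at $\theta_0$ is
$$
F(S)=\sum_{i\in S}p_i\phi_i\phi_i^\top-\mu\mu^\top .
$$
It is also the Fisher information of one PL top choice from $S\cup\{0\}$.

### 3.2 Stable Polynomials

A real polynomial is *stable* if it does not vanish when all variables have positive imaginary part. Write $y^S=\prod_{i\in S}y_i$, and identify a law $q$ on subsets with the polynomial $\sum_Sq(S)y^S$. The law is *strongly Rayleigh* if this polynomial is stable. Define
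$$
\operatorname{Cap}_x(P)=\inf_{y>0}\frac{P(y)}{\prod_i y_i^{x_i}} .
$$
The proofs use four published facts.

**(F1)** [14] Let $P,Q$ be multiaffine stable polynomials with nonnegative coefficients $P_S,Q_S$. For $x\in[0,1]^N$,
$$
\sum_SP_SQ_S\ \ge\ \operatorname{Cap}_x(P)\operatorname{Cap}_x(Q)\prod_i x_i^{x_i}(1-x_i)^{1-x_i}.
$$

**(F2)** [17] For $B\succeq0$, the principal-minor polynomial $\sum_S\det(B_S)y^S$ is stable. Strongly Rayleigh laws are closed under independent products, reweighting by $a^S$ with $a>0$, conditioning on the presence or absence of an element, and conditioning on $|S|$.

**(F3)** [18] Let $\nu$ be strongly Rayleigh on sets of a fixed size, with $0<\nu(i\in S)<1$. Samples $S\sim\nu(\cdot\mid i\in S)$ and $S'\sim\nu(\cdot\mid i\notin S)$ can be coupled so that $S'$ is $S$ with $i$ replaced by one other element. In particular, distinct elements are nonpositively correlated.

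**(F4)** [19] Condition a fixed-size strongly Rayleigh law on the number of elements in each of $k$ parts. The resulting law satisfies
$$
\sum_j|\operatorname{Cov}(\mathbf 1_{i\in S},\mathbf 1_{j\in S})|\le C_k\Pr(i\in S)
$$
for every $i$, where $C_k$ depends only on $k$. This combines two results of [19]: such laws are sector-stable, and sector-stability bounds the row sums of the correlation matrix. It is used only for Theorem 5.2.

## 4 Negative Selection with the Exact Hessian

### 4.1 Setting

The input consists of rational weights $w_i>0$, rational features $\phi_i$, a budget $1\le n\le N$, and a rational matrix $A\succ0$. The matrix $A$ may be the ridge $\gamma I$, or it may also include information from other prompts. The objective is
$$
G(S)=\det(A+F(S)),\qquad \mathrm{OPT}=\max_{|S|=n}G(S).
$$
The *D-efficiency* of $S$ is $(G(S)/\mathrm{OPT})^{1/d}$. In the *joint problem*, each of $k$ prompts selects $n$ negatives from its own pool, and $G=\det(A+\sum_tF_t(S_t))$.

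In this notation, MASS-DPO greedily maximizes the determinant of
$$
H(S)=\gamma I+\frac1{Z([N])}\sum_{i\in S}w_i(\phi_i-\bar\phi)(\phi_i-\bar\phi)^\top,
$$
where $\bar\phi$ is the $w$-weighted mean of all negatives.

**Proposition 4.1 (Frozen weights can fail).** Let $n=d\ge2$, $K>3\cdot2^d$ and $A=\gamma I$ with $\gamma=1/K$. There is a pool with unit features and weights in $\{1,K\}$ on which the MASS-DPO output, and every maximizer of $\det H$, has D-efficiency at most $3(d+1)^2K^{-(1-1/d)}$.

The proof is in Appendix C.

### 4.2 Selection by Relaxation and Rounding

**Lifting.** Put $z_i=(1,\phi_i)\in\mathbb R^{d+1}$ and $\widehat A=\operatorname{diag}(0,A)$. For a trial denominator $W\ge1$, define
$$
M(y)=\frac1W\Big(z_0z_0^\top+\sum_{i=1}^Ny_iw_iz_iz_i^\top\Big),\qquad
D(y,s)=\det(\widehat A+sM(y)),\qquad g(y)=D(y,1).
$$
By Cauchy–Binet, $D$ has nonnegative coefficients and is multiaffine in $y$. Its total degree in $y$ and its degree in $s$ are each at most $d+1$. Also $\widehat A+M(0)\succ0$. Taking the Schur complement of the top-left entry gives
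$$
G(S)=D\big(\mathbf 1_S,\,W/Z(S)\big). \tag{1}
$$

**Discretizing the denominator.** Let $\eta=1/(2d+5)$. Round each $w_i$ up to a multiple $\hat w_i$ of $\Delta=\eta W/n$, and put
$$
\omega(x)=\frac{1+\sum_i\hat w_ix_i}{W},\qquad
\widetilde G(S)=D\big(\mathbf 1_S,\,1/\omega(\mathbf 1_S)\big).
$$
By (1), $\widetilde G(S)\le G(S)$.

**Relaxation.** With products and exponentials of vectors taken coordinatewise, define
$$
\Phi(x)=\inf_{u\ge0}\big\{\log g(xe^{-u})+\langle u,x\rangle\big\}
$$
on the polytope
$$
\mathcal P_W=\Big\{x\in[0,1]^N:\ \sum_ix_i=n,\ \ \omega(x)\le1+\eta,\ \ x_i=0\text{ if }w_i>W\Big\}.
$$
The function $\Phi$ is an infimum of concave functions, so it is concave. Multiaffinity gives $g(\mathbf 1_Se^{-u})\ge e^{-\langle u,\mathbf 1_S\rangle}g(\mathbf 1_S)$, and hence
$$
\Phi(\mathbf 1_S)=\log g(\mathbf 1_S). \tag{2}
$$

**Sampling.** A *sampling law for $x$* is a law $q(S)\propto\lambda^S$, with $\lambda>0$, on the $n$-sets that contain every $i$ with $x_i=1$ and no $i$ with $x_i=0$. It is strongly Rayleigh by (F2).

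> **Algorithm 1: Exact-Hessian negative selection**
>
> For $W=1,1+\eta,(1+\eta)^2,\dots$, up to the first value at least $Z([N])$, and whenever $\mathcal P_W\ne\emptyset$:
>
> 1. Find $x\in\mathcal P_W$ with $\Phi(x)\ge\max_{\mathcal P_W}\Phi-\eta$.
> 2. Find a sampling law $q$ for $x$ with $\operatorname{Cap}_x(q)\ge e^{-\eta}$.
> 3. By conditional expectations, find an $n$-set $S_W$ with $\widetilde G(S_W)\ge\mathbb E_q\widetilde G$.
>
> Return the set $S_W$ with the largest value of $G$.

The analysis uses a second law $\nu$, which the algorithm never computes.

**Lemma 4.2 (A comparison law with prescribed marginals).** Let $x\in\mathcal P_W$, and let $q$ be a sampling law for $x$. There is $a>0$ such that the law $\nu(S)\propto g(\mathbf 1_S)q(S)a^S$ has marginals $x$. This law is strongly Rayleigh, and
$$
\mathbb E_\nu\log g(\mathbf 1_S)-\mathrm{KL}(\nu\|q)\ \ge\ \Phi(x)-\min(n,d+1)+\log\operatorname{Cap}_x(q).
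$$

**Lemma 4.3 (Renormalization costs a constant).** Let $\nu$ be any strongly Rayleigh law on $n$-sets with marginals $x\in\mathcal P_W$. Then
$$
\mathbb E_\nu\log\widetilde G(S)\ \ge\ \mathbb E_\nu\log g(\mathbf 1_S)-1-(d+2)\eta .
$$

Both lemmas are proved in Appendix A.

## 5 Theoretical Analysis

**Theorem 5.1 (Selection within a prompt).** For every input of Section 4.1, Algorithm 1 runs in deterministic time polynomial in the input length. It returns an $n$-set $\widehat S$ with
$$
\det(A+F(\widehat S))\ \ge\ e^{-\min(n,d)-3}\max_{|S|=n}\det(A+F(S)).
$$
In particular, its D-efficiency is at least $e^{-1-3/d}$.

Running the algorithm for each smaller budget handles the constraint $|S|\le n$. Trying every item in the role of the preferred response handles a multinomial logit choice set with no distinguished member.

**Theorem 5.2 (A fixed number of prompts).** Fix $k\ge1$ and $\varepsilon>0$, and put $r=\min(kn,d)$. The joint problem has a deterministic polynomial-time algorithm with determinant ratio $e^{-(1+\varepsilon)(r+k)-3}$. The exponent of the running time depends on $k$ and $\varepsilon$.

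These two theorems are proved in Appendix B. The next two, proved in Appendix C, limit what can be improved.

**Theorem 5.3 (Limits within a prompt).**

(a) Any polynomial-time determinant ratio $\rho(n,d)$ for the single-prompt problem gives ratio $(1-\varepsilon)\rho(n,d)$, for every $\varepsilon>0$, for the classical problem $\max_{|S|=n}\det(A+\sum_{i\in S}v_iv_i^\top)$.

(b) There is an absolute constant $c<1$ such that, for every fixed integer $a\ge1$, attaining D-efficiency $c$ is NP-hard on instances with $A=I$ and $n=d^a$.

Call a joint instance *$K$-bounded* if, in each prompt, any two weights are within a factor $K$, including $w_0=1$. Equivalently, the logits in each prompt have range at most $\log K$.

**Theorem 5.4 (Many prompts).** Consider the joint problem with $A=\gamma I$, where $k$ and $\gamma>0$ are part of the input.

(a) On $K$-bounded instances, D-efficiency $K^{-1}(n+1)^{-2}(2d)^{-C}$ is attainable in polynomial time, for an absolute constant $C$.

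(b) For every $\varepsilon\in(0,1)$ and every sufficiently large integer $a$, attaining D-efficiency $K^{-(1-\varepsilon)}$ is NP-hard on $K$-bounded instances with $K=d^a$ and $n,k\le d$.

(c) There is an absolute constant $\delta>0$ such that, for all fixed integers $K\ge n\ge2$, guaranteeing D-efficiency greater than $4(n+1)^2K^{-\delta}$ is NP-hard on $K$-bounded instances, whenever this quantity is below one.

Part (a) follows directly from [9], using an algorithm that ignores the logits. By part (b), using the logits cannot improve its exponent in the worst case. Within a single prompt, Theorem 5.1 removes the dependence on $K$ entirely.

## 6 Conclusion

D-optimal selection of negatives within a prompt can be approximated for the exact PL Hessian at the classical exponential rate. Subset normalization still changes the problem in two ways. It prevents efficiency near one at large budgets, and it prevents constant efficiency across many prompts.

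Optimality of the base $e$ is not proved here. Theorem 5.3(a) shows only that a better base would also improve classical design. The algorithm uses general convex optimization and has not been tested empirically. Its guarantee concerns curvature at $\theta_0$ and makes no claim about the accuracy of the trained policy.

## Appendix A: The Rounding Lemmas

### A.1 Proof of Lemma 4.2

Consider the convex function
$$
\Psi(\vartheta)=\log\sum_Sg(\mathbf 1_S)q(S)e^{\langle\vartheta,\mathbf 1_S\rangle}-\langle\vartheta,x\rangle .
$$
Every $g(\mathbf 1_S)$ is positive, and $x$ lies in the relative interior of the convex hull of the support of $q$. Hence $\Psi$ attains its minimum at some $\vartheta^*$. Take $a=e^{\vartheta^*}$. Stationarity says that $\nu$ has marginals $x$, and substitution gives
$$
\Psi(\vartheta^*)=\mathbb E_\nu\log g(\mathbf 1_S)-\mathrm{KL}(\nu\|q). \tag{3}
$$

Let $\Gamma$ be the Gram matrix of the vectors $\sqrt{w_i/W}\,(\widehat A+M(0))^{-1/2}z_i$. Then
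$$
g(\mathbf 1_S)=g(0)\det\big((I+\Gamma)_S\big).
$$
By (F2), $P(y)=\sum_{S\subseteq[N]}g(\mathbf 1_S)y^S$ is stable and $\nu$ is strongly Rayleigh. Applying (F1) to $P(ay)$ and $q$ gives
$$
\Psi(\vartheta^*)\ \ge\ \log\operatorname{Cap}_x(q)+\log\Big[\operatorname{Cap}_x(P)\prod_ix_i^{x_i}(1-x_i)^{1-x_i}\Big]. \tag{4}
$$

Put $\pi_i=y_i/(1+y_i)$. Since $g$ is multiaffine, $P(y)=g(\pi)\prod_i(1+y_i)$. The last term of (4) therefore equals
$$
\inf_{\pi\in(0,1)^N}\Big\{\log g(\pi)+\sum_i\mathrm{kl}(x_i\|\pi_i)\Big\}, \tag{5}
$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

Fix $\pi$. Set $u_i=(\log(x_i/\pi_i))_+$, with $u_i=0$ when $x_i=0$, and set $u_i'=(u_i-1)_+$. Then $\pi\ge xe^{-u}$. The bounds $\mathrm{kl}\ge0$ and $\mathrm{kl}(x_i\|\pi_i)\ge x_i\log(x_i/\pi_i)-x_i$ give $\mathrm{kl}(x_i\|\pi_i)\ge x_iu_i'$. So the expression in braces in (5) is at least
$$
\log g(xe^{-u})+\langle u',x\rangle .
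$$
This quantity has two lower bounds.

- Since $\langle u',x\rangle\ge\langle u,x\rangle-n$, it is at least $\Phi(x)-n$.
- Since $u\le u'+1$ and $g$ has degree at most $d+1$, we have $g(xe^{-u})\ge e^{-(d+1)}g(xe^{-u'})$. So it is at least $\Phi(x)-(d+1)$.

Combining these with (3) and (4) proves the lemma. ∎

### A.2 Proof of Lemma 4.3

Write $M_S=M(\mathbf 1_S)$, $B_S=\widehat A+M_S$ and $\omega_S=\omega(\mathbf 1_S)$. Define the effective dimension
$$
j(S)=\operatorname{tr}(B_S^{-1}M_S)=d+1-\operatorname{tr}(B_S^{-1}\widehat A)\in[0,d+1].
$$
Because $D$ has nonnegative coefficients, $\log D(\mathbf 1_S,s)$ is convex in $\log s$. Its slope at $s=1$ is $j(S)$. Thus
$$
\log\widetilde G(S)\ \ge\ \log g(\mathbf 1_S)-j(S)\log\omega_S\ \ge\ \log g(\mathbf 1_S)-j(S)(\omega_S-1). \tag{6}
$$

Adding a candidate adds a rank-one matrix $vv^\top$ to $M_S$. By Sherman–Morrison, this increases $j$ by
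$$
\frac{v^\top B_S^{-1}\widehat AB_S^{-1}v}{1+v^\top B_S^{-1}v}.
$$
This lies in $[0,1]$, since $0\preceq\widehat A\preceq B_S$. Exchanging one candidate for another therefore changes $j$ by at most one. For $0<x_i<1$, (F3) now gives
$$
\operatorname{Cov}_\nu(j,\mathbf 1_{i\in S})
=x_i(1-x_i)\big(\mathbb E_\nu[j\mid i\in S]-\mathbb E_\nu[j\mid i\notin S]\big)\le x_i .
$$
For $x_i\in\{0,1\}$ the covariance is zero. Summing with the nonnegative coefficients $\hat w_i/W$ yields
$$
\operatorname{Cov}_\nu(j,\omega_S)\le\omega(x)\le1+\eta .
$$
Since $\mathbb E_\nu\omega_S=\omega(x)$,
$$
\mathbb E_\nu[j(S)(\omega_S-1)]
=\operatorname{Cov}_\nu(j,\omega_S)+(\omega(x)-1)\,\mathbb E_\nu j
\le1+(d+2)\eta .
$$
Taking expectations in (6) finishes the proof. ∎

## Appendix B: The Approximation Guarantees

### B.1 Proof of Theorem 5.1

**Approximation ratio.** Let $S^*$ be optimal. Some trial value satisfies $Z(S^*)\le W\le(1+\eta)Z(S^*)$. For this $W$,
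$$
\omega(\mathbf 1_{S^*})\le\frac{Z(S^*)+n\Delta}{W}\le1+\eta,
$$
so $\mathbf 1_{S^*}\in\mathcal P_W$. By (1) and the degree bound in $s$, $\log g(\mathbf 1_{S^*})\ge\log\mathrm{OPT}-(d+1)\eta$. Step 1 and (2) then give
$$
\Phi(x)\ge\log\mathrm{OPT}-(d+2)\eta .
$$
Let $\nu$ be the law from Lemma 4.2. Jensen's inequality and the two lemmas give
$$
\begin{aligned}
\log G(S_W)\ \ge\ \log\mathbb E_q\widetilde G
&\ \ge\ \mathbb E_\nu\log\widetilde G-\mathrm{KL}(\nu\|q)\\
&\ \ge\ \Phi(x)-\min(n,d+1)-1-(d+3)\eta\\
&\ \ge\ \log\mathrm{OPT}-\min(n,d+1)-2 .
\end{aligned}
$$
This implies the stated ratio.

**Running time.** There are polynomially many trial values $W$. Steps 1 and 2 use the following standard consequence of the ellipsoid method [20]. A convex function that can be evaluated to any accuracy in polynomial time can be approximately minimized over a rational polytope. The time is polynomial in the description of the polytope and in the logarithms of the Lipschitz constant and the inverse accuracy.

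*Step 1.* The number $\Lambda=\log(g(\mathbf 1)/g(0))$ is polynomially bounded in the input length. Truncating the coordinates of $u$ at $U$ does not increase $\langle u,x\rangle$. It increases $g(xe^{-u})$ by at most $e^{-U}g(\mathbf 1)$. Restricting the infimum to $[0,U]^N$ therefore changes $\Phi$ by at most $e^{\Lambda-U}$, which is below $\eta/4$ for a polynomially large $U$.

The restricted inner problem is convex in $u$, being a log-sum-exp plus a linear function, and its objective is evaluated by a determinant. Its value is concave in $x$ and is $(e^\Lambda+U)$-Lipschitz in each coordinate. Two nested applications of the ellipsoid method produce a suitable rational $x$.

*Step 2.* Let $J$ be the set of fractional coordinates of $x$, and let $n'=\sum_{i\in J}x_i$. There is nothing to do if $J$ is empty. Otherwise put
$$
f(\vartheta)=\log\sum_{S\subseteq J,\ |S|=n'}e^{\langle\vartheta,\mathbf 1_S\rangle}-\langle\vartheta,x_J\rangle .
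$$
Then $\log\operatorname{Cap}_x(q)=\min f-f(\log\lambda_J)$, so it suffices to minimize $f$ to accuracy $\eta$. The sum is computable by dynamic programming. At an exact minimizer the marginals are $x$, and (F3) gives
$$
\frac{\lambda_i}{\lambda_j}=\frac{q(i\in S,\ j\notin S)}{q(j\in S,\ i\notin S)}\le\frac1{x_j(1-x_i)}\qquad(i\ne j\text{ in }J).
$$
The function $f$ is unchanged by adding a constant to all coordinates, and $x$ has polynomial bit length. So a minimizer lies in a box of polynomial radius. We can therefore compute a suitable rational $\lambda$ of polynomial bit length.

*Step 3.* Suppose that a set $T$ has been included and that the set $J'$ is undecided. Put $h_i=\hat w_i/\Delta$. For $i\in T\cup J'$, this is an integer at most $n/\eta+1$. Consider
$$
Q(s,t,\zeta)=\sum_{S'\subseteq J'}\lambda^{S'}\,t^{|S'|}\,\zeta^{\sum_{i\in S'}h_i}\,D(\mathbf 1_{T\cup S'},s).
$$
For $i\in J'$ let $y_i=\lambda_it\zeta^{h_i}$ and $\pi_i=y_i/(1+y_i)$, and let $\pi_i=0$ otherwise. Multiaffinity gives
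$$
Q(s,t,\zeta)=D(\mathbf 1_T+\pi,s)\prod_{i\in J'}(1+y_i).
$$
So $Q$ can be evaluated exactly at positive integers. It has three variables and polynomially bounded degrees, so interpolation recovers all its coefficients.

The coefficient of $t^{n-|T|}\zeta^\ell$ is a polynomial in $s$. Evaluate it at
$$
s=\frac{W}{1+\Delta\big(\ell+\sum_{i\in T}h_i\big)},
$$
sum over $\ell$, and divide by the sum of $\lambda^{S'}$ over the $(n-|T|)$-subsets $S'$ of $J'$. The result is the conditional expectation of $\widetilde G$. Decide the candidates one at a time, each time taking a feasible branch with the larger conditional expectation. ∎

### B.2 Proof of Theorem 5.2

Choose a rational $\xi\in(0,1)$ with $k(\xi+2\sqrt{C_k\xi})\le\varepsilon$, and now take $\eta=\xi/(d+k)$.

Lift each response of prompt $t$, including the preferred one, to $z_i=(\mathbf e_t,\phi_i)\in\mathbb R^{k+d}$. Put $\widehat A=\operatorname{diag}(0_k,A)$. Define $M_t$ and $\omega_t$ from a trial denominator $W_t$ as before, and let
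$$
D(y,s)=\det\Big(\widehat A+\sum_ts_tM_t(y)\Big),\qquad g(y)=D(y,\mathbf 1).
$$
Identity (1) holds with $s_t=W_t/Z_t(S_t)$. Define $\widetilde G\le G$ using $s_t=1/\omega_t$.

Enumerate all $k$-tuples of trial denominators. Also enumerate, for each prompt, which candidates with $w_i>\xi W_t$ are selected. For the correct $W_t$, the optimum has at most $1/\xi$ of them. Fix the coordinates of all candidates above this threshold accordingly, and impose the constraints of $\mathcal P_{W_t}$ in each prompt.

Maximize $\Phi$ to accuracy one. For the correct guesses, $\Phi(x)\ge\log\mathrm{OPT}-2$. Let $q$ be a product of sampling laws, one per prompt, with $\operatorname{Cap}_x(q)\ge e^{-1}$.

Since $q$ is stable, the calculation in A.1 applies with total size $kn$ and degree $d+k$. It gives a law $\nu$ with marginals $x$ and
$$
\mathbb E_\nu\log g(\mathbf 1_S)-\mathrm{KL}(\nu\|q)\ \ge\ \log\mathrm{OPT}-(r+k)-3 .
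$$
This time $\nu$ is a strongly Rayleigh law conditioned on $k$ part sizes, so we use (F4) in place of (F3). Fractional coordinates in prompt $t$ have $\hat w_i/W_t\le2\xi$. Summing over these coordinates,
$$
\operatorname{Var}_\nu(\omega_t)\le C_k\sum_i(\hat w_i/W_t)^2x_i\le4C_k\xi .
$$
The total degree of $D(\mathbf 1_S,\cdot)$ is at most $\min(kn+k,d+k)=r+k$. Therefore
$$
\mathbb E_\nu\big[\log g(\mathbf 1_S)-\log\widetilde G(S)\big]
\le(r+k)\sum_t\mathbb E_\nu(\omega_t-1)_+
\le(r+k)\,k\big(\eta+2\sqrt{C_k\xi}\big)
\le\varepsilon(r+k).
$$
Jensen's inequality gives the claimed lower bound on $\mathbb E_q\widetilde G$. Step 3 is implemented as in B.1, with $3k$ interpolation variables. ∎

## Appendix C: Lower Bounds

Two comparisons are used throughout. Let $U_p=\sum_{i\in S}p_i\phi_i\phi_i^\top$. Cauchy–Schwarz gives $\mu\mu^\top\preceq(1-p_0)U_p$. Hence $p_0U_p\preceq F(S)\preceq U_p$, and the matrix determinant lemma gives
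$$
p_0\det(A+U_p)\le G(S)\le\det(A+U_p). \tag{7}
$$
Next let $U(S)=\sum_{i\in S}\phi_i\phi_i^\top$. If the weights in $S\cup\{0\}$ are within a factor $K$, then
$$
\frac{U(S)}{K(n+1)^2}\preceq F(S)\preceq U(S). \tag{8}
$$
For $K=1$, the lower bound is $F\succeq p_0U_p$. The general case follows from $v^\top Fv=\min_c\sum_{i\in S\cup\{0\}}p_i(v^\top\phi_i-c)^2$ and $p_i\ge1/(K(n+1))$.

Below, a *filler* is a candidate with feature zero.

### C.1 Proof of Proposition 4.1

Take light candidates $\pm\mathbf e_1,\dots,\pm\mathbf e_d$ of weight $1$, and two heavy candidates $\pm\mathbf e_1$ of weight $K$. Then $\bar\phi=0$ and $2K\le Z([N])\le3K$.

The first greedy choice is heavy. A set containing a heavy candidate has $\det H\ge K^{-(d-1)}/3$, while any other set has $\det H\le(2/K)^d$. Since $K>3\cdot2^d$, every maximizer of $\det H$ also contains a heavy candidate.

For such a set, the first diagonal entry of $\gamma I+F$ is at most $2$, and the others are at most $3/K$. Hadamard's inequality gives $G\le2(3/K)^{d-1}$. By (8), the light set $\{\mathbf e_1,\dots,\mathbf e_d\}$ has $G\ge(d+1)^{-2d}$. Taking $d$-th roots proves the claim. ∎

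### C.2 Proof of Theorem 5.3

**(a)** Take $w_i=\tau^2$ and $\phi_i=v_i/\tau$. By (7), for every $n$-set,
$$
(1+n\tau^2)^{-(d+1)}\le\frac{G(S)}{\det(A+\sum_{i\in S}v_iv_i^\top)}\le1 .
$$
Choose a rational $\tau>0$ with $n(d+1)\tau^2\le\varepsilon$.

**(b)** There is a constant below one within which maximum independent set in cubic graphs is NP-hard to approximate [21]. Take such a graph with $m$ vertices and independence number $\alpha\ge m/4$.

Fix a small $\varepsilon>0$. Choose a multiple $T$ of $3$ such that $L=4T^2/3$ lies in $[m/\varepsilon,4m/\varepsilon]$. Use one coordinate per edge and $L$ further coordinates, so $d=3m/2+L$. Set $n=d^a$ and $A=I$. The pool contains:

- one candidate per vertex, with weight $T^{-2}$ and feature $T$ times its edge-incidence vector;
- $L$ anchors, with weight $L^{-2}$ and features $L^2\mathbf e_j$ on the further coordinates;
- $n$ fillers of weight $1/(nL)$.

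Let $V$ be the set of vertices in a selection $S$. Then $Z(S)=1+4|V|/(3L)+\sigma$ with $0\le\sigma\le2/L$. If $E_V$ is the adjacency matrix induced on $V$, then
$$
\det(I+U_p)=\det\Big(I+\frac{3I+E_V}{Z(S)}\Big)\Big(1+\frac{L^2}{Z(S)}\Big)^{\#\text{anchors in }S}.
$$
Put $f(V)=\log\det(4I+E_V)$. The logarithm of the first factor lies between $f(V)-|V|\log Z(S)$ and $f(V)$, so it equals $f(V)+O(\varepsilon m)$. Also
$$
L\log\Big(1+\frac{L^2}{Z(S)}\Big)=2L\log L-\tfrac43|V|+O(1+\varepsilon m).
$$
By (7), with absolute implied constants,
$$
\log G(S)\le2L\log L+f(V)-\tfrac43|V|+O(1+\varepsilon m). \tag{9}
$$
Equality holds, up to the error term, when $S$ contains all anchors. Since $n\ge L+m$, every vertex set extends to such an $n$-set.

Let $V_0$ be a maximal independent subset of $V$, and order it first in a Cholesky factorization of $4I+E_V$. Its squared pivots equal $4$. Every other vertex has a neighbor in $V_0$, so its squared pivot is at most $4-1/4$. Since $\log(15/4)<4/3<\log4$,
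$$
f(V)-\tfrac43|V|\le\big(\log4-\tfrac43\big)|V_0|,
$$
with equality when $V$ is independent.

An algorithm with D-efficiency $e^{-\varepsilon^2}$ loses at most $\varepsilon^2d=O(\varepsilon m)$ in $\log G$. By (9), its output yields an independent set of size at least $\alpha-O(1+\varepsilon m)$. For a small absolute $\varepsilon$, this achieves an NP-hard approximation ratio. Take $c=e^{-\varepsilon^2}$. ∎

### C.3 Proof of Theorem 5.4

**(a)** Brown et al. [9] approximate $\max\det(\sum_{i\in S}v_iv_i^\top)$ over the bases of any matroid of rank at least $d$, within a factor $d^{O(d)}$, in polynomial time. Apply their algorithm to $\gamma I+\sum_tU(S_t)$. The matroid allows $n$ elements from each prompt and has $d$ mandatory elements representing the ridge, rounded to rational vectors at a constant cost in efficiency. By (8), passing to the true Hessians loses at most a further factor $K(n+1)^2$.

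**(b)** Put $\xi=\varepsilon/5$. By [22], with sufficiently large edge size and the standard removal of vertex weights, it is NP-hard to distinguish two cases for a $k$-vertex hypergraph:

1. Some vertex cover has size at most $\xi k$.
2. Every vertex cover has size at least $(1-\xi)k$.

Let there be $m$ edges, and put $B=\lceil m/\xi\rceil$. Use one coordinate per edge and $B$ private coordinates per vertex. Thus $d=m+kB$ and $m\le\xi d$. Set $n=m+B$, $K=d^a$ and $\gamma=K^{-d}$.

Each vertex is a prompt. Its pool contains its $B$ private basis vectors with weight $1$, the basis vectors of its incident edges with weight $K$, and $n$ fillers of weight $1$.

In case 1, let every prompt select its private candidates. Let the prompts in the cover also select all their edge candidates, and complete each selection with fillers. Applying (8) to each prompt, with weight ratio $1$ outside the cover, gives
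$$
\mathrm{OPT}\ge(n+1)^{-2d}K^{-(m+\xi kB)}\ge(n+1)^{-2d}K^{-2\xi d}.
$$

In case 2, take any selection, and call a prompt *open* if it selects an edge candidate. Every diagonal entry of $\gamma I+\sum_tF_t$ is at most $k+1$. If the open prompts do not form a cover, some diagonal entry equals $K^{-d}$. Otherwise, at least $(1-\xi)kB\ge(1-2\xi)d$ private diagonal entries are at most $2/K$. Either way, Hadamard's inequality gives
$$
\mathrm{OPT}\le(k+1)^dK^{-(1-2\xi)d}.
$$
The $d$-th roots in the two cases differ by a factor of at least $K^{1-4\xi}/(d+1)^3$. For large $a$, this exceeds $K^{1-\varepsilon}$.

**(c)** By [23], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fixed fraction of the clauses, even when each variable occurs five times.

Replace each variable by five copies, one per occurrence, joined in a cycle of implications. An inconsistent cycle violates at least one new clause and affects at most five original clauses, so a gap $\delta>0$ remains. After negating some copies, each variable occurs positively in two clauses and negatively in a third.

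Use one coordinate per clause and one prompt per variable, with $\gamma=1/K$. Suppose a variable occurs positively in clauses $c_1,c_2$ and negatively in $c_3$. Its pool contains:

- light candidates $\mathbf e_{c_1},\mathbf e_{c_2}$ of weight $1$;
- heavy candidates with features $\mathbf e_{c_3}$ and $0$, of weight $K$;
- $n-2$ fillers of weight $1$.

Given a satisfying assignment, select the $n-2$ fillers, together with the light pair for a true variable and the heavy pair for a false one. In the first case, (8) gives
$$
F\succeq\frac{\mathbf e_{c_1}\mathbf e_{c_1}^\top+\mathbf e_{c_2}\mathbf e_{c_2}^\top}{(n+1)^2}.
$$
In the second case, $F=p(1-p)\mathbf e_{c_3}\mathbf e_{c_3}^\top$ with $p=K/(2K+n-1)\in[1/3,1/2]$. Every clause is satisfied, so $\mathrm{OPT}\ge(n+1)^{-2d}$.

Now suppose that every assignment violates at least $\delta d$ clauses. Given any selection, declare a variable false exactly when its prompt selects a heavy candidate. Each variable in a violated clause contributes at most $1/K$ to that clause's diagonal entry, so the entry is at most $4/K$. All diagonal entries are at most $4$. Hence $\mathrm{OPT}\le4^dK^{-\delta d}$.

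Any guarantee of D-efficiency greater than $4(n+1)^2K^{-\delta}$ distinguishes the two cases. ∎
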